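\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\OPT}{\mathrm{Opt}}
\newcommand{\pmtn}{\textit{pmtn}}
\newcommand{\NP}{\mathbb{NP}}
\newcommand{\rk}{\mathrm{rk}}

\begin{document}

\title{Matching the Optimum of Preemptive Scheduling on Identical Machines with Polylogarithmically Many Extra Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bellenguez-Morineau, Chrobak, D\"urr and Prot proved that preemptive mean flow-time scheduling, $P|\pmtn,r_j|\sum C_j$, is strongly $\NP$-hard. We show that the optimum for $n$ jobs and $m$ identical machines can nevertheless be matched in polynomial time on $m+O(\log^{5/2}n)$ machines. With preemption and migration at integer times, this holds for every objective $\sum f_j(C_j)$ with non-negative, non-decreasing, efficiently computable functions $f_j$. A single extra machine gives an $O(\log^{5/2}n)$-approximation.

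In this generality, polylogarithmically many extra machines are also needed. For the number of late jobs under hard deadlines, with times encoded in binary, no constant number of extra machines permits a constant ratio unless $\mathbb{P}=\NP$. For some $\delta>0$, even $\log^\delta n$ extra machines do not permit ratio $\log^\delta n$, unless $\NP$ has quasi-polynomial algorithms.
\end{abstract}


\section{Introduction}

An instance of our problem has $m$ identical machines and $n\ge2$ jobs. Job $j$ has an integer release time $r_j\ge0$ and an integer processing time $p_j\ge1$, both encoded in binary. A job may be interrupted at any integer time and resumed on any machine, but it never runs on two machines at once. If it completes at time $C_j$, it costs $f_j(C_j)$. Each function $f_j$ is non-decreasing, takes values in $\{0,1,2,\dots\}\cup\{\infty\}$, and can be evaluated in polynomial time. We denote by $\OPT_m$ the least total cost of a schedule on $m$ machines, and we assume that it is finite.

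This problem is written $P|\pmtn,r_j|\sum f_j$. It includes weighted flow time, weighted tardiness and the weighted number of late jobs, with or without hard deadlines. Its most basic case is mean flow time, or equivalently $\sum C_j$, where integer preemptions cause no loss of generality~\cite{BBCDKS}. That case is $\NP$-hard on two machines~\cite{DLY}, and Bellenguez-Morineau et al.~\cite{BCDP} proved it strongly $\NP$-hard when $m$ is part of the input. Their reduction depends on every machine being busy at every moment. We ask how many spare machines it takes to overcome such hardness.

For mean flow time, the rule SRPT has ratio $O(\log n)$~\cite{LR}, and it matches the optimum on machines of speed $2-1/m$~\cite{PSTW}. Total weighted completion time has an approximation scheme~\cite{Afrati}, but this does not carry over to flow time or to the total delay $\sum(C_j-r_j-p_j)$ used in~\cite{BCDP}. General costs have been studied on one machine~\cite{BP,ARW}, where speed $1+\varepsilon$ suffices to match the optimum if all release times are equal~\cite{HMW}. For parallel machines with equal release times, Moseley~\cite{Moseley} gave the first approximation algorithm, and Bansal and Batra~\cite{BB} obtained a constant ratio. The latter authors point out that no good linear programming relaxation is known for arbitrary release times.

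In Section~\ref{sec:alg} we compute, in polynomial time, a schedule of cost at most $\OPT_m$ on $m+O(\log^{5/2}n)$ machines. The number of extra machines depends neither on $m$ nor on the magnitude of the data. For large $m$ it is a vanishing fraction of the capacity, whereas the guarantee for SRPT nearly doubles the capacity. On $m+1$ machines we obtain ratio $O(\log^{5/2}n)$. We know of no earlier polylogarithmic ratio with one extra machine, even for weighted flow time or total delay.

In Section~\ref{sec:hard} we show that, for general costs, only the exponent $5/2$ can be improved, unless $\NP$ has quasi-polynomial algorithms. This lower bound uses late jobs, hard deadlines and exponentially large times. It does not apply to mean flow time, for which we do not know whether a single extra machine suffices to match the optimum. We also leave open the approximability of general costs on exactly $m$ machines.


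\section{Two Known Tools}

The first tool is Horn's feasibility test~\cite{Horn}. Suppose that every job has an integer deadline $d_j$. Cut the time axis into \emph{segments} at integer points that include all $r_j$ and $d_j$. We write $|e|$ for the length of segment $e$.

\begin{Lemma}\label{lem:horn}
The deadlines can be met on $m$ machines if and only if there are reals $x_{je}$, for the segments $e\subseteq[r_j,d_j]$, with
\[
0\le x_{je}\le|e|,\qquad \sum_e x_{je}=p_j,\qquad \sum_j x_{je}\le m|e|.
\]
In that case a schedule can be found in polynomial time.
\end{Lemma}

These conditions describe a flow problem with integer data, so they have an integer solution whenever they have a real one. McNaughton's wrap-around rule~\cite{McN} then schedules each segment.

The second tool is the bound of Spencer, Srinivasan and Tetali~\cite{SST} on the discrepancy of several permutations. We need an algorithmic version, so we recall the argument.

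\begin{Lemma}\label{lem:perm}
Given $t$ linear orders, each on a subset of a set of $N$ elements, we can assign signs $\pm1$ to the elements in polynomial time so that every interval of every order has a sum of absolute value $O(\sqrt t\,\log(N+1))$.
\end{Lemma}

\begin{proof}
We use Theorem~1 of Levy, Ramadas and Rothvoss~\cite{LRR}. Given $\chi\in[-1,1]^{N'}$, unit vectors $a_i$, and numbers $\lambda_i\ge0$ with $\sum_i\exp(-\lambda_i^2/16)\le N'/32$, it computes in polynomial time a vector $\chi'\in[-1,1]^{N'}$ with at least half of its entries equal to $\pm1$, such that $\langle a_i,\chi'-\chi\rangle\le O(\lambda_i)$ for all $i$.

Start from $\chi=0$, and let $s$ be the least integer with $2^s\ge128t$. In each round, restrict the orders to the $N'$ elements whose value is not yet $\pm1$. For $i=0,\dots,s$, cut each order into consecutive groups of $2^{s-i}$ elements, ignoring an incomplete last group. For every such group, take its normalized indicator vector and the negative of that vector, both with parameter $8\sqrt i$. The theorem applies, because
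\[
\sum_{i=0}^s 2tN'2^{i-s}\exp(-4i)\le 4tN'2^{-s}\le N'/32 .
\]
A prefix of an order consists of groups of size $2^s$, whose sums do not change, and at most one group of each smaller size. Its sum thus changes by $\sum_iO(\sqrt i\,2^{(s-i)/2})=O(\sqrt t)$. After $O(\log(N+1))$ rounds only a constant number of elements remain, and we round them arbitrarily. Finally, an interval is the difference of two prefixes.
\end{proof}


\section{Matching the Optimum with Extra Machines}\label{sec:alg}

Our algorithm solves a linear program in which every job chooses a mixture of deadlines. It then splits each of the corresponding time windows into $O(\log n)$ standard intervals. Within one such interval, a job can take over the place of any job that has more work there. This reduces the rounding problem to balancing prefixes of sorted lists.

Relaxations that mix schedules of individual jobs are standard; see~\cite{IM} for an example. Putting items into places reserved for larger ones is familiar from~\cite{ST}. Eisenbrand, P\'alv\"olgyi and Rothvo\ss~\cite{EPR} combined this idea with the discrepancy of permutations for bin packing, and their method is the closest to ours.

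\begin{Theorem}\label{thm:alg}
There is an integer $\Lambda=\Lambda(n)=O(\log^{5/2}n)$ with the following property. Given an instance of $P|\pmtn,r_j|\sum f_j$ as defined in the introduction and an integer $k\ge1$, we can compute in polynomial time a schedule on $m+k$ machines whose cost is
\begin{itemize}
\item at most $\OPT_m$, if $k>\Lambda$;
\item at most $(3\Lambda/k)\,\OPT_m$, if $k\le\Lambda$.
\end{itemize}
\end{Theorem}

We begin the proof with some normalizations. Subtract $f_j(r_j+p_j)$ from $f_j$, so that a job that never waits costs nothing. The subtracted amounts are finite and non-negative, so any ratio of at least $1$ for the new costs also holds for the old ones. Next, some optimal schedule ends by time $H=\max_jr_j+\sum_jp_j$, because completely idle periods after the last release time can be removed.

For $b\ge0$, let $d_j(b)$ be the largest integer $t\in[r_j+p_j,H]$ with $f_j(t)\le b$. Let $B$ be the least integer such that the deadlines $d_j(B)$ can be met on $m$ machines. We find $B$ by doubling and binary search, using Lemma~\ref{lem:horn}. Every schedule on $m$ machines that ends by time $H$ has a job of cost at least $B$, and in some schedule no job costs more. Hence
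\[
B\le\OPT_m\le nB .
\]
If $B=0$ we already have an optimal schedule, so assume that $B>0$.

An \emph{option} of job $j$ is a pair $o=(j,q)$ with $q\in\{0,\dots,n^3\}$. It has \emph{price} $c_o=qB/n^2$, \emph{deadline} $d_o=d_j(c_o)$ and \emph{window} $[r_j,d_o]$. There are $N=n(n^3+1)$ options in total. Cut $[0,H]$ into segments at the endpoints of all windows. Our linear program has a variable $y_o\ge0$ for each option and a variable $x_{oe}\ge0$ for each segment $e$ in the window of $o$. It minimizes $c\cdot y=\sum_oc_oy_o$ subject to
\begin{align}
\textstyle\sum_{o\text{ of }j}y_o&=1 &&\text{for each job }j,\nonumber\\
\textstyle\sum_e x_{oe}&=p_jy_o &&\text{for each option $o$ of each job }j,\label{lp:work}\\
x_{oe}&\le|e|\,y_o &&\text{for each variable }x_{oe},\label{lp:rate}\\
\textstyle\sum_o x_{oe}&\le m|e| &&\text{for each segment }e.\label{lp:cap}
\end{align}
Fix an optimal solution $(x,y)$.

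\begin{Lemma}\label{lem:lp}
We have $c\cdot y\le(1+1/n)\,\OPT_m$.
\end{Lemma}

\begin{proof}
Take an optimal schedule that ends by time $H$. Since $f_j(C_j)\le nB$, job $j$ has an option $o$ with $f_j(C_j)\le c_o\le f_j(C_j)+B/n^2$, and then $C_j\le d_o$. Give weight $1$ to this option, and let its variables $x_{oe}$ record the work done on $j$ in each segment. The resulting solution is feasible and has value at most $\OPT_m+B/n$.
\end{proof}

From now on we discard the options with $y_o=0$. Build a balanced binary tree whose leaves are the segments from left to right, and identify each node with the union of its leaves. The number of levels is at most some $h=h(n)=O(\log n)$. Each window is the disjoint union of the maximal nodes that it contains. At most two of these lie on any one level, since among three the parent of the middle one would also be contained in the window.

For each maximal node $I$ in the window of $o$, let
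\[
v_{oI}=\frac1{y_o}\sum_{e\subseteq I}x_{oe}.
\]
If $v_{oI}>0$, we say that $o$ has a \emph{piece} of \emph{volume} $v_{oI}$ at $I$. By~\eqref{lp:work}, the volumes of the pieces of $o$ add up to the processing time of its job. By~\eqref{lp:rate}, we have $v_{oI}\le|I|$. The \emph{list} of node $I$ consists of the options that have a piece at $I$, sorted by non-increasing volume.

Let $z$ assign non-negative weights to the options, with total weight $1$ for each job. For $\Delta>0$, we call $z$ \emph{$\Delta$-close} if
\[
\sum_{o\in P}z_o\le\sum_{o\in P}y_o+\Delta\qquad\text{for every prefix $P$ of every list.}
\]
The next lemma shows that these inequalities alone control the number of machines.

\begin{Lemma}\label{lem:close}
Let $z$ be $\Delta$-close, and let $d_j$ be the latest deadline among the options of $j$ with $z_o>0$. Then the deadlines $d_j$ can be met on $m+\lceil h\Delta\rceil$ machines.
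\end{Lemma}

\begin{proof}
Fix a node $I$. At the head of its list, insert a dummy entry $*$ with $y_*=\Delta$, $v_{*I}=|I|$, and $x_{*e}=\Delta|e|$ for $e\subseteq I$. Regard each entry $o'$ as having capacity $y_{o'}$. Go through the real options $o$ in the order of the list, and distribute the weight $z_o$ over the earliest entries that still have free capacity. Let $\mu_{oo'}$ be the amount that $o$ sends to $o'$. Since $z$ is $\Delta$-close, option $o$ uses only entries that come no later than itself. Therefore
\[
\sum_{o'}\mu_{oo'}=z_o,\qquad \sum_o\mu_{oo'}\le y_{o'},\qquad v_{oI}\le v_{o'I}\ \text{ whenever }\mu_{oo'}>0.
\]
We let $o$ follow the execution patterns of these entries, scaled down to its own volume. That is, for $e\subseteq I$ we set
\[
x'_{oe}=\sum_{o'}\mu_{oo'}\,\frac{v_{oI}}{v_{o'I}}\,\frac{x_{o'e}}{y_{o'}} .
\]
Every entry, including the dummy, satisfies $x_{o'e}/y_{o'}\le|e|$ and $\sum_{e\subseteq I}x_{o'e}/y_{o'}=v_{o'I}$. It follows that
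\begin{equation}\label{eq:three}
x'_{oe}\le z_o|e|,\qquad
\sum_{e\subseteq I}x'_{oe}=z_ov_{oI},\qquad
\sum_ox'_{oe}\le\sum_ox_{oe}+\Delta|e|,
\end{equation}
where the last two sums range over the real options in the list of $I$.

Do this at every node. The pieces of an option lie at disjoint nodes, so each $x'_{oe}$ is defined at most once. Set the undefined ones to $0$. In segment $e$, give job $j$ the sum of $x'_{oe}$ over its options.

By the first relation in~\eqref{eq:three}, job $j$ receives at most $|e|$ in segment $e$, and nothing outside $[r_j,d_j]$. By the second, it receives $p_j$ in total. A segment lies in at most $h$ nodes, so the third relation and~\eqref{lp:cap} bound its load by $(m+h\Delta)|e|$. Lemma~\ref{lem:horn} now gives the schedule.
\end{proof}

We obtain $z$ by rounding $y$ one binary digit at a time, following Lov\'asz, Spencer and Vesztergombi~\cite{LSV}.

\begin{Lemma}\label{lem:round}
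There is a number $\Delta_0=\Delta_0(n)=O(\log^{3/2}n)$ such that, for every power of two $K\ge1$, we can compute in polynomial time a $(\Delta_0/K)$-close vector $z$ whose entries are multiples of $1/K$ and which satisfies $c\cdot z\le c\cdot y$.
\end{Lemma}

\begin{proof}
Let $b$ be the least integer with $2^b\ge NK$. For each job, round the weights $y_o$ down to multiples of $2^{-b}$, and give the removed weight to the cheapest of its remaining options. Call the result $z$. The price has not increased, and the weight of any prefix has grown by at most $N2^{-b}\le1/K$.

Now suppose that all entries of $z$ are multiples of $2^{-i}$, where $2^i>K$. The weights of each job add up to $1$, so an even number of them are odd multiples of $2^{-i}$. Split these options into pairs $(o^+,o^-)$, each pair belonging to one job. For each pair we will choose a sign $\chi$, add $\chi2^{-i}$ to $z_{o^+}$, and subtract the same amount from $z_{o^-}$. Whatever the signs, the entries become non-negative multiples of $2^{-(i-1)}$ and each job keeps total weight $1$.

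To choose the signs, we define four orders for each level of the tree, one for each $\sigma\in\{+,-\}$ and $a\in\{1,2\}$. This order contains the pairs whose member $o^\sigma$ has an $a$-th piece on that level, counted from the left. It sorts them first by the node of that piece, and then by the position of $o^\sigma$ in the list of the node. Apply Lemma~\ref{lem:perm} to these at most $4h$ orders. If the resulting signs would increase the price, reverse all of them.

The paired options in a prefix of a list correspond to one interval in each of the four orders of its level. So the weight of the prefix changes by $2^{-i}\cdot O(\sqrt h\log N)=2^{-i}\cdot O(\log^{3/2}n)$. We repeat this step for $i=b,b-1,\dots,\log_2K+1$. The factors $2^{-i}$ add up to less than $1/K$, and the lemma follows.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:alg}. Let $\Lambda=\lceil h\Delta_0\rceil$. For a power of two $K$, Lemmas~\ref{lem:round} and~\ref{lem:close} give a schedule on $m+\lceil\Lambda/K\rceil$ machines. Each job $j$ completes by the deadline of one of its options $o$ with $z_o\ge1/K$, so $f_j(C_j)\le c_o\le Kc_oz_o$. By Lemma~\ref{lem:lp}, the total cost is at most
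\[
K\,(c\cdot z)\le K(1+1/n)\,\OPT_m .
\]
If $k\le\Lambda$, take the least power of two $K\ge\Lambda/k$. Then we use at most $k$ extra machines, and $K(1+1/n)\le3\Lambda/k$.

If $k>\Lambda$, take $K=1$. At least one extra machine is still unused. Move the most expensive job to that machine and start it at its release time, so that its cost becomes $0$. The total cost is then at most $(1-1/n)(1+1/n)\,\OPT_m\le\OPT_m$. This proves Theorem~\ref{thm:alg}. \qed

\medskip
If preemptions at rational times are allowed, the extra machines can be traded for speed. Cut a schedule on $m+k$ machines at its release and completion times, and apply the wrap-around rule in each segment. This shows that $m$ machines of speed $1+O(\log^{5/2}n/m)$ also suffice to match $\OPT_m$.


\section{A Lower Bound on the Number of Extra Machines}\label{sec:hard}

We now consider the problem $P|\pmtn,r_j,\bar d_j|\sum U_j$. Each job has a due date $d_j$ and a deadline $\bar d_j\ge d_j$. All deadlines must be met, and we count the jobs that are \emph{late}, that is, complete after their due date. This is the special case where each $f_j$ takes values in $\{0,1,\infty\}$.

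\begin{Theorem}\label{thm:hard}
Consider the task of finding, for an instance of $P|\pmtn,r_j,\bar d_j|\sum U_j$ that is encoded in binary and is feasible on $m$ machines, a schedule on $m+k$ machines with at most $\rho\,\OPT_m$ late jobs.
\begin{itemize}
\item[(a)] For all constants $k\ge0$ and $\rho\ge1$, this task is $\NP$-hard.
\item[(b)] There is $\delta>0$ such that, for $k=\rho=\lfloor\log^\delta n\rfloor$, it has no polynomial-time algorithm unless $\NP\subseteq\mathrm{DTIME}(s^{O(\log\log s)})$, where $s$ is the input size.
\end{itemize}
\end{Theorem}

The reduction passes through the problem of covering points by axis-parallel rectangles. Bansal and Pruhs~\cite{BP} used geometric covering in the opposite direction, to design scheduling algorithms. The APX-hardness of rectangle cover~\cite{CG} is not enough for our purpose, so we first establish an unbounded gap. We combine the set system of Lund and Yannakakis~\cite{LY} with rectangles defined by prefixes of strings, as in Pach and Tardos~\cite{PT}.

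\paragraph{Label cover.}
An instance of label cover is a bipartite graph with sides $U$ and $V$. The vertices of $U$ take labels from $\{1,\dots,L_0\}$, and those of $V$ take labels from $\{L_0+1,\dots,L\}$. Each edge $uv$ has a map $\pi_{uv}$ from the first set of labels to the second. The edge is \emph{satisfied} if $\pi_{uv}$ sends the label of $u$ to the label of $v$.

We use the following consequence of the PCP theorem and parallel repetition~\cite{ALMSS,Raz}, in the form given in~\cite{Feige}. There is a constant $\gamma>0$ such that, for each $\ell\ge1$, a \textsc{3-Sat} formula of size $s$ can be transformed in time $s^{O(\ell)}$ into an instance with $L=7^\ell+2^\ell$, in which all vertices on the same side have the same degree. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $2^{-\gamma\ell}$ of them.

We may also assume that $|U|=|V|$. To achieve this, replace each vertex of $U$ by $|V|$ copies and each vertex of $V$ by $|U|$ copies, and join all copies of adjacent vertices. Keeping a random copy of each vertex shows that the best fraction of satisfied edges does not change.

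\paragraph{Points and rectangles.}
Fix such an instance, and let
\[
M=4L2^L,\qquad \tau=2|U|M^L,\qquad \kappa=\lfloor2^{\gamma\ell/4}/3\rfloor,
\]
where $\ell$ is large enough that $\kappa\ge1$. A \emph{string} is an element of $\{1,\dots,M\}^L$. For an edge $uv$ and a set $Z\subseteq\{L_0+1,\dots,L\}$, define the set of labels
\[
A(uv,Z)=\{\sigma\le L_0:\pi_{uv}(\sigma)\in Z\}\cup\{\sigma>L_0:\sigma\notin Z\}.
\]
For each $\sigma\le L_0$, this set contains either $\sigma$ or $\pi_{uv}(\sigma)$.

A \emph{point} is a triple $(uv,a,b)$, consisting of an edge and two strings, such that $\{\sigma:a_\sigma=b_\sigma\}=A(uv,Z)$ for some $Z$. Its two coordinates are the sequences
\[
X=(a_L,\dots,a_{L_0+1},u,a_{L_0},\dots,a_1),\qquad
Y=(b_1,\dots,b_{L_0},v,b_{L_0+1},\dots,b_L),
\]
which we compare lexicographically. For a vertex $w$, a label $\sigma$ for $w$, and a string $\xi$, the \emph{rectangle} $R(w,\sigma,\xi)$ consists of the points $(uv,a,b)$ with
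\[
w\in\{u,v\},\qquad a_i=\xi_i\ \text{ for all } i\ge\sigma,\qquad b_i=\xi_i\ \text{ for all } i\le\sigma .
\]
Whether $w$ lies in $U$ or in $V$, these conditions fix exactly a prefix of $X$ and a prefix of $Y$. So they restrict each coordinate to an interval.

A point $(uv,a,b)$ lies in one rectangle for each $\sigma$ with $a_\sigma=b_\sigma$, and in no other. The string of that rectangle is
\begin{equation}\label{eq:hybrid}
(b_1,\dots,b_\sigma,a_{\sigma+1},\dots,a_L).
\end{equation}
In particular, every point lies in some rectangle. A \emph{cover} is a family of rectangles whose union contains all points.

\begin{Lemma}\label{lem:gap}
If the formula is satisfiable, there is a cover with at most $\tau$ rectangles. Otherwise, every cover has more than $\kappa^2\tau$ rectangles.
\end{Lemma}

\begin{proof}
Let $\phi$ be a labeling that satisfies all edges. Every set $A(uv,Z)$ contains $\phi(u)$ or $\phi(v)$. Hence the $\tau$ rectangles $R(w,\phi(w),\xi)$, for all $w$ and $\xi$, form a cover.

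Conversely, let $\mathcal F$ be a cover with at most $\kappa^2\tau$ rectangles. Define
\[
\Phi_\xi(w)=\{\sigma:R(w,\sigma,\xi)\in\mathcal F\}.
\]
Call $\xi$ \emph{bad} for $(uv,Z)$ if neither $\Phi_\xi(u)$ nor $\Phi_\xi(v)$ meets $A(uv,Z)$. We claim that at most $LM^{L-1}$ strings are bad for any given $(uv,Z)$.

Suppose that there are more. A \emph{line} is a set of $M$ strings that agree outside one position, so there are $LM^{L-1}$ lines. Starting with all bad strings, repeatedly delete a string that is the only remaining one on some line. Each line causes at most one deletion, so some strings survive. For each survivor and each position, there is another survivor that differs from it in exactly that position.

Let $\xi^0$ be a survivor. For $\sigma=1,\dots,L$, put $\xi^\sigma=\xi^{\sigma-1}$ if $\sigma\in A(uv,Z)$. Otherwise, let $\xi^\sigma$ be a survivor that differs from $\xi^{\sigma-1}$ in exactly position $\sigma$. Then $(uv,\xi^0,\xi^L)$ is a point. By~\eqref{eq:hybrid}, each rectangle containing it has the form $R(w,\sigma,\xi^\sigma)$ with $w\in\{u,v\}$ and $\sigma\in A(uv,Z)$. None of these belongs to $\mathcal F$, because every $\xi^\sigma$ is bad. This contradiction proves the claim.

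Now choose an edge $uv$ and a string $\xi$ independently and uniformly at random. By the claim, $\xi$ is bad for $(uv,Z)$ for some $Z$ with probability at most $2^LL/M=1/4$. If this does not happen, then taking $Z=\Phi_\xi(v)$ shows that some $\sigma\in\Phi_\xi(u)$ has $\pi_{uv}(\sigma)\in\Phi_\xi(v)$.

The expectation of $|\Phi_\xi(u)|+|\Phi_\xi(v)|$ is $|\mathcal F|/(|U|M^L)\le2\kappa^2$. So this sum exceeds $8\kappa^2$ with probability at most $1/4$. Thus, with probability at least $1/2$, the two sets contain a satisfying pair of labels and the product of their sizes is at most $16\kappa^4$.

Draw $\xi$ at random, and give each vertex $w$ a random label from $\Phi_\xi(w)$, or any label if this set is empty. The expected fraction of satisfied edges is at least $1/(32\kappa^4)>2^{-\gamma\ell}$. Therefore the formula is satisfiable.
\end{proof}

\paragraph{The scheduling instance.}
Number the points $1,\dots,Q$ by their $X$-coordinates. Let $\rk(q)\in\{1,\dots,Q\}$ be the position of point $q$ in the order of $Y$-coordinates. Ties are broken arbitrarily in both orders. Let $\mathcal R$ be the family of non-empty rectangles. Each $R\in\mathcal R$ has the form
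\[
R=\{q:\ \alpha_R\le q\le\beta_R,\ \ \alpha'_R\le\rk(q)\le\beta'_R\}.
\]
We use $m=\kappa|\mathcal R|$ machines, and we put $T=m+1$. The time axis is divided into $Q$ \emph{blocks}. Block $q$ consists of a \emph{core} of length $T^{\rk(q)}$, followed by a \emph{gap} of length $T^{Q+1}$. Thus the first coordinate of a point determines the position of its core, and the second determines its length.

Let $S_R(i)$ be the total length of the cores $q$ with $\alpha_R\le q\le\beta_R$ and $\rk(q)\le i$. Since all ranks are distinct,
\begin{equation}\label{eq:slack}
S_R(i)<T^{i+1}/m .
\end{equation}
There are two types of jobs.
\begin{description}
\item[R-jobs:] Each $R\in\mathcal R$ has $\kappa$ identical jobs. Their release time $r$ is the start of core $\alpha_R$, and their due date $d$ is the end of core $\beta_R$. Their processing time and deadline are
\[
p=d-r-S_R(\alpha'_R-1),\qquad \bar d=r+p+S_R(\beta'_R).
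\]
Since $R$ is non-empty, we have $p>0$ and $\bar d>d$. By~\eqref{eq:slack}, the deadline lies in the gap of block $\beta_R$. We say that these jobs are \emph{bound} to core $q$ if $\alpha_R\le q\le\beta_R$ and $\alpha'_R\le\rk(q)$.
\item[F-jobs:] Let $N_q\le m$ be the number of R-jobs bound to core $q$. This core has $m+\kappa-N_q$ filler jobs. Each is released at the start of the core, is as long as the core, and has its due date and deadline at the end of the core.
\end{description}

\begin{Lemma}\label{lem:sched}
A cover with $t$ rectangles gives a schedule on $m$ machines with at most $\kappa t$ late jobs. Conversely, a schedule on $m+\kappa-1$ machines with $t$ late jobs gives a cover with at most $t$ rectangles.
\end{Lemma}

\begin{proof}
$(\Rightarrow)$ If $R$ is not in the cover, run its jobs from their release time, pausing exactly in the cores of rank less than $\alpha'_R$. They complete at their due date. If $R$ is in the cover, let its jobs pause exactly in the cores of rank at most $\beta'_R$. They complete at their deadline. Run each F-job in its core.

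A gap contains only R-jobs, of which there are $m$. An R-job can run in core $q$ only if it is bound to $q$. Some rectangle of the cover contains $q$, and its $\kappa$ jobs are bound to $q$ but pause there. So at most $(m+\kappa-N_q)+(N_q-\kappa)=m$ jobs run in the core.

$(\Leftarrow)$ Take the rectangles that have at least one late job, and suppose that none of them contains the point $q$. Consider a job of a rectangle $R$ that is bound to $q$. If $q\in R$, the job is not late, so it is inactive for a total time of $S_R(\alpha'_R-1)$ within $[r,d]$. If $q\notin R$, then $\beta'_R<\rk(q)$, and the job is inactive for a total time of $S_R(\beta'_R)$ within $[r,\bar d]$. In both cases, \eqref{eq:slack} shows that it misses less than a fraction $1/m$ of core $q$.

There are at most $m$ such jobs, and the F-jobs of $q$ run throughout the core. Hence the average number of jobs running in the core exceeds $m+\kappa-1$, a contradiction.
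\end{proof}

It remains to combine the two reductions. The instance is feasible on $m$ machines, because $\mathcal R$ is a cover. Suppose that an algorithm performs the task of Theorem~\ref{thm:hard} with $k<\kappa$ and $\rho\le\kappa$. If the formula is satisfiable, Lemmas~\ref{lem:gap} and~\ref{lem:sched} give $\OPT_m\le\kappa\tau$, so the computed schedule has at most $\kappa^2\tau$ late jobs. Otherwise, by the same lemmas, it has more than $\kappa^2\tau$ late jobs. The algorithm therefore decides \textsc{3-Sat}.

The numbers of points, rectangles and jobs are at most $s^{O(\ell)}2^{O(L^2)}$, and all times have $O(Q\log T)$ bits. For part~(a), choose a constant $\ell$ with $\kappa>\max\{k,\rho\}$. The reduction then runs in polynomial time.

For part~(b), let $\ell=\lfloor\frac17\log_2\log_2s\rfloor$. Then $L^2\le81^\ell\le\log_2s$, so the reduction takes time $s^{O(\log\log s)}$. For large $s$ we have $\log n\le\log^2s$, while $\kappa=\Omega(\log^{\gamma/28}s)$. Taking $\delta=\gamma/60$ gives $\log^\delta n<\kappa$ for large $s$. This proves Theorem~\ref{thm:hard}. \qed


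\end{document}
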